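\documentclass{article}
\usepackage{times}
\usepackage[letterpaper,textwidth=5.5in,textheight=9in,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\BK}{\mathrm{BK}}
\newcommand{\Om}{\Omega_L}
\newcommand{\CL}{C(L)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tt}{\mathcal{T}}
\DeclareMathOperator{\lhm}{lhm}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\cl}{cl}

\title{Semantic Capacity and Optimal Learning\\ for Every Linear Template}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A template $L$ of Horn clauses expresses a class $\Om$ of deductive closures, whose semantic
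capacity is $\CL=\log_2|\Om|$. Tiwari et al.\ showed for two families of templates that the
capacity has the order of the optimal mistake bound $\Ldim(\Om)$, and asked whether this can
fail. We prove that every linear template, whatever its rule graph, satisfies
\[
\Ldim(\Om)\ \le\ \CL\ \le\ \Ldim(\Om)+300\,\VC(\Om).
\]
The order of the additive term is best possible. The minimax agnostic regret is therefore
$\Theta(\sqrt{\CL\,T})$ for all linear templates, with absolute constants. We attain the optimal
mistake bound and regret, up to constant factors, with near-linear work per round. Linearity is
needed: with two atoms per body the capacity can be of order $\Ldim(\Om)^2$, and this is the
largest possible order when the background consists of facts. We also determine the limiting
semantic compression rate of a supercritical random program, for which only an upper bound was
known.
\end{abstract}

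\section{Introduction}

A rule learner is given background clauses $\BK$ and a finite template $L$ of ground Horn
clauses, some unknown subset of which is switched on. Its data say only which atoms can be
deduced. The class to be learned is thus the class of least Herbrand models, or \emph{contents},
\[
\Om=\{\lhm(\BK\cup S):S\subseteq L\},\qquad \CL=\log_2|\Om|.
\]
Halving makes at most $\CL$ mistakes on this class, while the best possible bound is the
Littlestone dimension $\Ldim(\Om)$ \citep{littlestone}. The \emph{semantic capacity} $\CL$
describes optimal learning to the extent that these two numbers agree.

\citet{tiwari} computed $\CL$ for the bandwidth-$d$ reachability template and for transitive
closure, and showed that $\Ldim(\Om)=\Theta(\CL)$ for both. In each case they exhibit a shattered
set of size $\Theta(\CL)$. Such a set need not exist: a chain of $n$ rules has VC dimension $1$ and
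capacity $\log_2(n+1)$. Their Open Problem~1 asks whether some recursive family has
$\Ldim(\Om)=o(\CL)$.

\paragraph{What is known and what is new.} The inequalities $\VC\le\Ldim\le\CL$ and the
guarantees of exponential weights hold for every finite class. We add the following.
\emph{(i)} For every linear template we determine both $\CL$ and $\Ldim(\Om)$ to within
$O(\VC(\Om))$, by a single parameter of the rule graph (Theorem~\ref{thm:main}). This is the main
result. It extends the optimal rates of Tiwari et al.\ from banded graphs to all directed graphs,
and it shows that Halving has the optimal leading constant whenever $\VC(\Om)=o(\CL)$.
\emph{(ii)} We give efficient learners of optimal order for all linear templates
(Theorem~\ref{thm:learn}). The efficient online learners of Tiwari et al.\ cover trees and bounded
bandwidth.
\emph{(iii)} We settle their open problem. The answer is no for linear templates and yes as soon
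as bodies have two atoms, and we find the size of the largest gap (Theorem~\ref{thm:two}).
\emph{(iv)} We evaluate two limits for which they give bounds: the semantic compression rate
(Theorem~\ref{thm:rate}) and the Littlestone dimension per atom of the bandwidth family
(Proposition~\ref{prop:band}). Proofs are in Appendix~\ref{app}.

\paragraph{Related work} Besides \citet{tiwari}, four lines of work are close to this one.
{\bf 1.} \textit{Size versus dimension.} The central element theorem of \citet{linial} implies
$\Ldim(\mathcal H)=\Theta(\log|\mathcal H|)$ when $\mathcal H$ is the class of ideals of a poset.
This covers rule graphs that are trees. It does not cover an atom with several alternative
derivations. For arbitrary classes, \citet{hanneke} prove
$\log_2|\mathcal H|\le\Ldim(\mathcal H)\log_2(1+\mathfrak s)$, where the star number $\mathfrak s$ is
at least $\VC(\mathcal H)$. That bound, like the Sauer--Shelah lemma, loses an unbounded factor
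here. Efficient online learners for a different graph class, the monophonic halfspaces, are given
by \citet{bressan}.
{\bf 2.} \textit{Trees with many leaves.} \citet{kranakis} related the VC dimension of connected
sets to the maximum number of leaves of a spanning tree. \citet{daligault} showed that a rooted
$2$-connected digraph whose out-trees have few leaves consists of a few special vertices and
bidirected paths. Our Lemma~\ref{lem:structure} is a version of their decomposition, and its first
step is their argument. They contract cut vertices, which preserves the number of leaves but not
the capacity. We keep the cut vertices by using the spanning trees of \citet{georgiadis}, which
extend those of \citet{whitty}.
{\bf 3.} \textit{Minimal solutions.} Our count of minimal contents (Lemma~\ref{lem:minimal}) was
suggested by the single-exponential bound of \citet{allamigeon} on the number of extreme points of
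a tropical polyhedron. The proof here is direct and allows cyclic dependencies.
{\bf 4.} \textit{Random digraphs.} Theorem~\ref{thm:rate} rests on \citet{karp}, including his
representation of a closure as a product set together with a remainder. Its lower bound uses the
essential pairs that Tiwari et al.\ used below the threshold.

\section{Preliminaries: linear templates and fans}

Logarithms are binary. A set of atoms is \emph{shattered} if the contents induce all its subsets,
and $\VC(\Om)$ is the largest size of a shattered set. In the online game an adversary presents
atoms, and the learner predicts whether each lies in a hidden content before seeing the answer.
The least worst-case number of mistakes of a deterministic learner is $\Ldim(\Om)$. In the agnostic
game the labels are arbitrary, and the \emph{regret} is the expected number of mistakes in $T$
rounds minus that of the best content.

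As in \citet{tiwari}, a template is \emph{linear} if $\BK$ is a set of facts and each clause has the
form $v\leftarrow u$. We read the clause as an arc $u\to v$ of the \emph{rule graph} $G$, merge the
background facts into a root $r$, and discard the atoms that can never be deduced. Let $V$ be the
vertex set and assume $n:=|V|-1\ge1$. The contents are then the sets $R\ni r$ all of whose vertices
are reachable from $r$ inside $R$. For a linear template we write $\ell=\VC(\Om)\ge1$. An out-tree
rooted at $r$ has at most $\ell$ leaves, because its leaves are shattered.

\begin{definition}[Fans]
A directed path \emph{hangs} from a content $M$ if it avoids $M$ and its first vertex has an
in-neighbour in $M$. A \emph{fan} is a content together with vertex-disjoint paths
$P_1,\dots,P_j$ hanging from it. Its value is $\sum_i\log(|P_i|+1)$, where $|P_i|$ counts vertices.
Let $\Phi(G)$ be the largest value of a fan.
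\end{definition}

Adding to $M$ any initial piece of each $P_i$ gives a content. So the first vertices are
shattered, and $j\le\ell$. Binary search on each path in turn forces
$\sum_i\lfloor\log(|P_i|+1)\rfloor$ mistakes. Hence
\begin{equation}\label{eq:fan}
\Phi(G)\le\CL,\qquad \Phi(G)\le\Ldim(\Om)+\ell .
\end{equation}

\begin{example}[A round table]
Let $G$ be a cycle through $r$ with all arcs in both directions. A content omits one interval,
possibly empty, of the other $n$ atoms. Thus $\ell=2$ and $\CL=2\log n-1+o(1)$. The two halves of the
cycle hang from $\{r\}$ and give a fan of value $2\log n-2+o(1)$.
\end{example}

\section{Combinatorial Model: The capacity of an arbitrary rule graph}

In the example, one fan accounts for nearly all of the capacity. This is true of every rule graph,
up to a constant number of bits per unit of VC dimension.

\begin{theorem}[Capacity and optimal mistake bound]\label{thm:main}
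Every linear template satisfies
\[
\Phi(G)\ \le\ \CL\ \le\ \Phi(G)+299\,\VC(\Om).
\]
Consequently
\[
\Ldim(\Om)\ \le\ \CL\ \le\ \Ldim(\Om)+300\,\VC(\Om)\ \le\ 301\,\Ldim(\Om).
\]
\end{theorem}

The proof (Appendices~\ref{app:structure} and~\ref{app:main}) has three parts. First, outside a
set $X$ of $O(\ell)$ vertices, the graph splits into $O(\ell)$ \emph{corridors}, each of which can be
entered only at its two ends. Second, only $2^{O(\ell)}$ contents are minimal given their
intersection with $X$. This needs an argument, since a corridor may have exits all along its
length and a minimal content may stop at any of them. Third, the extensions of a minimal content
form a product over the corridors, and a fan captures that product up to one bit per corridor.

The term $300\,\VC(\Om)$ cannot be replaced by $0.38\,\VC(\Om)$, even for large VC dimension; see
Proposition~\ref{prop:band}.

\section{Probabilistic Model: The exact rate of semantic compression}

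Capacity is the entropy of a uniformly chosen content. For the content of a random program, the
model of \citet{tiwari} is the following. Each ordered pair of distinct elements of $[m]$ belongs to
the set $F$ of base facts independently with probability $c/m$, and the content is the transitive
closure $R=\TC(F)$. For $c>1$ let $\zeta\in(0,1)$ solve $1-\zeta=e^{-c\zeta}$. Their Theorem~4 shows
that $H(R)/H(F)\to1$ for $c<1$, and that $\limsup H(R)/H(F)\le1-2\zeta^2(1-\zeta)$ for $c>1$.

\begin{theorem}[Compression rate]\label{thm:rate}
For fixed $c>1$ and $q=1-\zeta$,
\[
\lim_{m\to\infty}\frac{H(R)}{H(F)}=1-(1-q^2)^2 .
\]
\end{theorem}

The earlier upper bound is never below $19/27$, whereas the limit tends to $0$ as $c\to\infty$. The
limit is about $0.318$ at $c=1.5$ and $0.007$ at $c=3$. The values $0.43$ and $0.03$ reported by
Tiwari et al.\ come from simulations at $m=1000$. The proof is in Appendix~\ref{app:rate}.

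\section{Adversarial Model: Optimal rates and efficient learners}

\paragraph{Linear templates.} For $T\ge\Ldim(\Om)$ the minimax regret lies between
$\frac14\sqrt{\Ldim(\Om)T}$ and $\sqrt{(\ln2/2)\CL T}$ (\citealp{bendavid}; see
\citealp[Theorem~6]{tiwari}, for these constants). Theorem~\ref{thm:main} closes the gap up to a
constant factor.

\begin{corollary}[Agnostic rate]
For every linear template and every $T\ge\Ldim(\Om)$, the minimax regret lies between
$\frac1{70}\sqrt{\CL\,T}$ and $\sqrt{(\ln2/2)\,\CL\,T}$.
\end{corollary}

Running the uniform mixture over $\Om$ requires counting contents. We avoid this by placing a prior
on all subsets of $V$, under which the corridors are independent. Most of its mass may lie outside
$\Om$, but every content receives enough.

\begin{theorem}[Efficient learning]\label{thm:learn}
For every linear template one can construct, in $O(|V|+|L|)$ operations, a distribution $\pi$ on
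subsets of $V$ such that
\[
-\log\pi(R)\ \le\ 8\Ldim(\Om)+503\,\VC(\Om)\ \le\ 511\,\Ldim(\Om)\qquad\text{for all }R\in\Om .
\]
It yields the following learners.
{\rm(i)} On realizable sequences, at most $511\Ldim(\Om)$ mistakes, or at most that many bits of
logarithmic loss, with $O(n)$ arithmetic operations per round.
{\rm(ii)} On arbitrary sequences of known length $T$, regret $O(\sqrt{\Ldim(\Om)\,T})$, with
$O(n\log(n+1))$ arithmetic operations per round.
Neither learner needs to know $\CL$, $\VC(\Om)$ or $\Ldim(\Om)$.
\end{theorem}

The bandwidth-$d$ template has atoms $0,\dots,n$, root $0$, and an arc $i\to j$ whenever
$1\le j-i\le d$. Its capacity is $n\log\rho_d+O(1)$, with $\rho_d$ the $d$-bonacci constant, and
Tiwari et al.\ confine its Littlestone dimension per atom to $[1-1/d,\log\rho_d]$. The lower
end is the correct one.

\begin{proposition}[The bandwidth constant]\label{prop:band}
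For the bandwidth-$d$ template with $d\ge2$,
\[
(1-\tfrac1d)\,n\ \le\ \VC(\Om)\ \le\ \Ldim(\Om)\ \le\ (1-\tfrac1d)\,n+\log n+1 .
\]
For $d=2$ this gives $\CL-\Ldim(\Om)=(0.388\ldots+o(1))\VC(\Om)$.
\end{proposition}

\paragraph{Nonlinear templates.} A second body atom lets a rule carry a record of the derivation so
far. This is enough to separate capacity from the mistake bound.

\begin{theorem}[Two body atoms]\label{thm:two}
{\rm(i)} If $\BK$ consists of facts, then $\CL\le\VC(\Om)\,(\Ldim(\Om)+1)$, for bodies of any size.
{\rm(ii)} For all integers $s\ge2$ and $1\le d\le\log s$ there is a template with one background fact
and at most two atoms per body for which
\[
\VC(\Om)=\Theta(d),\qquad \Ldim(\Om)=\Theta(\log s),\qquad \CL=\Theta(d\log s).
\]
{\rm(iii)} If $\BK$ may contain rules with two body atoms, then $\CL$ can be arbitrarily large while
$\Ldim(\Om)\le2$.
\end{theorem}

The templates in (ii) are groundings of two fixed recursive schemas. For $d=\lfloor\log s\rfloor$
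they have $\CL=\Theta(\Ldim(\Om)^2)$. The minimax regret is $\Theta(\sqrt{\Ldim\,T})$ for
$T\ge\Ldim$ \citep{alon}, so for these templates it is $\Theta(\CL^{1/4}\sqrt T)$.

\section{Concluding remarks}

For linear templates, semantic capacity is the optimal mistake bound up to $O(\VC)$, and learning at
the optimal order does not require constructing $\Om$. Three questions remain. We have not
optimized the constant $300$, and its best value is unknown. Our efficient learner loses a constant
factor, and we do not know whether $\Ldim+O(\VC)$ mistakes can be achieved in polynomial time.
Finally, our results do not cover one-atom rules in the background. A bound $\CL=O(\Ldim)$ in that
setting would include both linear templates and the ideals of a poset.

\appendix
\section{Full proofs}\label{app}

\subsection{Decomposition into corridors}\label{app:structure}

A vertex $v$ \emph{dominates} $u$ if every path from $r$ to $u$ contains $v$. Delete every arc
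$u\to v$ for which $v$ dominates $u$. No simple path from $r$ uses such an arc, so contents, fans and
domination are unchanged. In a tree, each vertex counts as its own ancestor and descendant.

We use the following theorem of \citet{georgiadis}. \emph{If every vertex of a digraph is reachable
from $r$, there are spanning out-trees $A,B$ rooted at $r$ such that, for every $u$, the paths from
$r$ to $u$ in $A$ and in $B$ share only dominators of $u$. The trees and the dominators can be
computed in linear time.}

\begin{definition}[Corridor]
Let $r\in X\subseteq V$. A \emph{corridor} is a set $K\subseteq V\setminus X$, partitioned into
nonempty directed paths $Q_1,\dots,Q_h$ called \emph{blocks}, together with \emph{ports}
$t_0,t_{h+1}\in X$, which may be equal. Writing $s_i$ and $t_i$ for the first and last vertices of
$Q_i$, we require that the arcs with head in $K$ are exactly the arcs of the blocks and the arcs
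\[
t_{i-1}\to s_i,\qquad t_{i+1}\to s_i\qquad(1\le i\le h).
\]
Arcs leaving $K$ are unrestricted. The \emph{lanes} of $K$ are the directed path $Q_1Q_2\cdots Q_h$,
with port $t_0$, and the directed path $Q_hQ_{h-1}\cdots Q_1$, with port $t_{h+1}$. If $h=1$ and the
ports are equal, there is one lane.
\end{definition}

Two properties follow from the definition.

\smallskip\noindent
(L1) A simple path from $r$ to a vertex of $K$ ends with the port of a lane followed by an initial
piece of that lane. Indeed, it can enter $K$ only from a port, and turning back would repeat a
vertex. So for each content $R$, the set $R\cap K$ is a union of initial pieces of lanes whose ports
lie in $R$.

\smallskip\noindent
(L2) Suppose $U\ne K$ is a union of initial pieces of lanes. Then $K\setminus U$ consists of nonempty
terminal pieces of consecutive blocks, and all pieces other than the first and last are whole
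blocks. Hence $U$ is determined by the starting vertices $x$ and $y$ of the first and last pieces. We
write $U=U(x,y)$, with $x=y$ if there is only one piece.

\begin{lemma}[Decomposition]\label{lem:structure}
In linear time one can find a set $X\ni r$ with $|X|\le75\ell$ and a partition of $V\setminus X$ into
$k\le60\ell$ corridors.
\end{lemma}

\begin{proof}
Take the trees $A,B$ above, with parent maps $a,b$.

\emph{Step 1 (few chords).} A \emph{chord} of $\Tt\in\{A,B\}$ is an arc $u\to v$ outside $\Tt$ such
that $u$ is not a $\Tt$-descendant of $v$. Let $S$ be the set of heads of chords of $A$ or $B$. We show
$|S|\le12\ell$, following \citet{daligault}.

Consider a preorder of $\Tt$ and the preorder obtained by reversing every list of children. Each
chord points forward in at least one of them. Fix one of these orders, and let $S'$ be the set of
heads of forward chords. It suffices to show $|S'|\le3\ell$.

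Obtain $Z$ from $V$ by removing the $\Tt$-parents of all vertices outside $S'\cup\{r\}$. Then
$|Z|>|S'|$. For each $v\in S'$ choose two distinct earlier in-neighbours, and join them by an edge if
both lie in $Z$. This graph on $Z$ has average degree below $2$, so by Tur\'an's theorem it has an
independent set $I$ with $|I|\ge|Z|/3$. Every $v\ne r$ has an earlier in-neighbour outside $I$. Taking
these as parents gives a spanning out-tree in which all vertices of $I$ are leaves. Thus
$|S'|<3|I|\le3\ell$.

\emph{Step 2 (the other vertices).} Let $v\notin S\cup\{r\}$. An in-neighbour $u$ of $v$ other than
$a(v)$ is an $A$-descendant of $v$, and one other than $b(v)$ is a $B$-descendant of $v$. It cannot be
both, since then $v$ would dominate $u$. So the in-neighbours of $v$ are exactly $a(v)$ and $b(v)$. Call
$v$ a \emph{junction} if these differ. For a junction,
\begin{equation}\label{eq:junction}
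b(v)\text{ is an $A$-descendant of }v,\qquad a(v)\text{ is a $B$-descendant of }v .
\end{equation}

Let $X_0$ consist of $r$, the set $S$, the leaves of $A$, and the vertices with at least two children
in $A$ or at least two in $B$. Then $|X_0|\le1+12\ell+\ell+2(\ell-1)<15\ell$. Each component of
$A-X_0$ is a directed path, whose last vertex has its $A$-child in $X_0$. So there are at most $15\ell$
components.

\emph{Step 3 (one component).} Cut a component just before each junction. This gives a path $Q_0$
without junctions, possibly empty, followed by paths $Q_1,\dots,Q_j$. Here $Q_i$ runs from a junction
$s_i$ to a vertex $t_i$, and its vertices other than $s_i$ have in-degree one. So $Q_i$ is a path of
both trees and is dominated by $s_i$. We claim that
\[
b(s_i)=t_{i+1}\qquad(1\le i\le j-2).
\]
For $1\le i<j$, by \eqref{eq:junction} the vertex $s_{i+1}$ lies on the $B$-path to $a(s_{i+1})=t_i$.
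That path is the $B$-path to $b(s_i)$ followed by $Q_i$. Hence $s_{i+1}$ is a $B$-ancestor of $b(s_i)$.

Now let $i\le j-2$ and $u=b(s_i)$. Applying the last observation to $i$ and to $i+1$, we see that the
$B$-path to $u$ visits $s_{i+2}$ and afterwards $s_{i+1}$. By \eqref{eq:junction}, $u$ is an
$A$-descendant of $s_i$. It is not in $Q_i$, because $s_i$ does not dominate it. So $u$ is an
$A$-descendant of $s_{i+1}$. Thus $s_{i+1}$ lies on both tree paths to $u$ and dominates $u$. If $u$
were an $A$-descendant of $s_{i+2}$, we could follow $B$ to $s_{i+2}$ and then $A$ to $u$, avoiding
$s_{i+1}$. Therefore $u\in Q_{i+1}$. Since $u\notin X_0$, its only $B$-child is $s_i$, so $u=t_{i+1}$.
This proves the claim.

If $j\ge3$, add $a(s_1),s_{j-1},t_{j-1},s_j$ to $X_0$. By the claim, $Q_1,\dots,Q_{j-2}$ form a
corridor with ports $a(s_1)$ and $t_{j-1}$. If $j\le2$, add the junctions of the component to $X_0$.
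In either case the rest of the component consists of at most three paths of vertices of in-degree
one, each entered from the enlarged set. These are corridors with one block. Each component thus
contributes at most four new vertices and four corridors. All the sets used to define the
decomposition can be read off $A$ and $B$ in linear time.
\end{proof}

We fix this decomposition for the next two subsections.

\subsection{Capacity and optimal mistake bound (Theorem~\ref{thm:main})}\label{app:main}

Call a content $M$ \emph{minimal} if no content $M'\subsetneq M$ has $M'\cap X=M\cap X$.

\begin{lemma}[Few minimal contents]\label{lem:minimal}
There are at most $3^{|X|}4^k$ minimal contents.
\end{lemma}

\begin{proof}
\emph{Encoding.} Let $M$ be minimal, let $Y=M\cap X$, and let $\Tt$ be a spanning out-tree of $G[M]$
rooted at $r$. By (L1), each component of $\Tt-X$ is an initial piece $P_\lambda$ of a lane $\lambda$,
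attached in $\Tt$ to the port of $\lambda$. Distinct components have distinct lanes. Let $\Lambda$ be
the set of these lanes, and let $e_\lambda$ be the last vertex of $P_\lambda$.

The $\Tt$-children of $e_\lambda$ lie in $Y$. If all of them were reachable inside
$M\setminus\{e_\lambda\}$, that set would be a content, contrary to minimality. So $e_\lambda$ has a
child $y_\lambda\in Y$ such that
\begin{equation}\label{eq:critical}
\text{every content $Z\subseteq M$ that contains $y_\lambda$ contains $e_\lambda$.}
\end{equation}
Put $Y^*=\{y_\lambda:\lambda\in\Lambda\}$. There are at most $3^{|X|}2^{2k}$ triples
$(Y,Y^*,\Lambda)$. We show that the triple determines $M$. Note that it does not record which vertex
of $Y^*$ belongs to which lane.

\emph{Decoding.} For a set $Z$, let $\cl(Z)$ be obtained by repeatedly adding vertices of $Y$ that have
an in-neighbour in the current set. Start with $Z=\cl(\{r\})$ and process the lanes of $\Lambda$ one at
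a time. We maintain that $Z=\cl(Z)$ is a content inside $M$, and that $Z\setminus X$ is the union of
the $P_\lambda$ over the processed lanes. By \eqref{eq:critical}, $y_\lambda\in Z$ holds exactly when
$\lambda$ has been processed.

Suppose that some unprocessed $\lambda\in\Lambda$ has its port in $Z$, and take the first such lane in
a fixed order. For each initial piece $P$ of $P_\lambda$, the set $\cl(Z\cup P)$ is a content inside
$M$. If $P\ne P_\lambda$, it contains no $e_{\lambda'}$ with $\lambda'$ unprocessed, so by
\eqref{eq:critical} it contains no vertex of $Y^*\setminus Z$. If $P=P_\lambda$, it contains
$y_\lambda\in Y^*\setminus Z$. Hence the decoder can identify $P_\lambda$ as the shortest initial piece
$P$ of $\lambda$ for which $\cl(Z\cup P)$ gains a vertex of $Y^*$. It then replaces $Z$ by
$\cl(Z\cup P_\lambda)$.

While $Z\ne M$, some arc of $\Tt$ leaves $Z$. Its head is not in $Y$, since $Z=\cl(Z)$, so the head lies
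in an unprocessed $P_\lambda$. Its tail is in $Z$ and so outside $P_\lambda$, and must be the port of
$\lambda$. The procedure therefore continues until $Z=M$.
\end{proof}

Given a content $M$, call a lane \emph{open} if its port lies in $M$. Let $\mathcal U_K(M)$ be the
family of unions of initial pieces of open lanes of $K$ that contain $M\cap K$.

\begin{lemma}[One corridor]\label{lem:local}
For every content $M$ and corridor $K$ there are disjoint paths $P,P'$ in $K\setminus M$, each empty or
hanging from $M$, such that
\[
|\mathcal U_K(M)|\le2(|P|+1)(|P'|+1).
\]
If $M$ meets $K$, they can be chosen with $P\cup P'=K\setminus M$.
\end{lemma}

\begin{proof}
If $K\subseteq M$, or if no lane is open (so that $M$ misses $K$), take both paths empty. If exactly one
lane is open, let $P$ be its part outside $M$; then $|\mathcal U_K(M)|=|P|+1$.

Otherwise both lanes are open. Let $W_1,\dots,W_g$ be the pieces of $K\setminus M$ given by (L2).
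Choose $c$ so that $\alpha=\sum_{i<c}|W_i|$ and $\beta=\sum_{i>c}|W_i|$ are both at most
$|K\setminus M|/2$, and put $\omega=|W_c|$. By symmetry assume $\alpha\ge\beta$, so that
$0\le\alpha-\beta\le\omega$. Let
\[
P=W_1W_2\cdots W_{c-1},\qquad P'=W_gW_{g-1}\cdots W_c .
\]
These are directed paths, because the interior pieces are whole blocks and $c=1$ forces $g=1$. Each,
if nonempty, hangs from $M$, because $M$ contains both ports and all of $K$ outside the pieces.

The number of unordered pairs of vertices lying in different pieces is at most
\begin{align*}
\omega(\alpha+\beta)+\tfrac12(\alpha+\beta)^2
&=2\alpha(\omega+\beta)-(\alpha-\beta)\bigl(\omega-\tfrac12(\alpha-\beta)\bigr)\\
&\le2|P||P'| .
\end{align*}
By (L2), a member of $\mathcal U_K(M)$ is $K$ itself, or is determined by one vertex of $K\setminus M$,
or is determined by such a pair. So $|\mathcal U_K(M)|\le1+|P|+|P'|+2|P||P'|$.
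\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every content $R$ contains a minimal content $M$ with $M\cap X=R\cap X$. By (L1),
$R\cap K\in\mathcal U_K(M)$ for every corridor $K$. For a fixed $M$, the nonempty paths given by
Lemma~\ref{lem:local} over all corridors form a fan. Hence at most $2^k2^{\Phi(G)}$ contents $R$ arise
from $M$. By Lemmas~\ref{lem:structure} and~\ref{lem:minimal},
\[
\CL\le\Phi(G)+|X|\log3+3k\le\Phi(G)+(75\log3+180)\ell\le\Phi(G)+299\ell .
\]
The other inequalities follow from \eqref{eq:fan} and $\ell\le\Ldim(\Om)\le\CL$.
\end{proof}

\subsection{Efficient learning (Theorem~\ref{thm:learn})}

For a vertex $v$ in block $Q_i$ of a corridor with $h$ blocks, let $\delta(v)=\min(i,h+1-i)$, and let
$\rho(v)$ be the number of vertices of $Q_i$ from $v$ to $t_i$ inclusive. Fix a content $R$. Call a
corridor $K$ \emph{partial} if $\emptyset\ne R\cap K\ne K$, and in that case put
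$D_K=\max_{v\in K\setminus R}\delta(v)$.

\begin{lemma}[Moving the gaps]\label{lem:move}
$\sum_{K\ \mathrm{partial}}\log(D_K+1)\le\Phi(G)+|X|$.
\end{lemma}

\begin{proof}
Take a spanning out-tree $\Tt$ of $G[R]$ rooted at $r$, and order $R$ so that parents precede children.
Call a block \emph{busy} if it contains the $\Tt$-parent of a vertex of $X$. Let $\sigma_K$ be the
number of busy blocks of $K$, so that $\sum_K\sigma_K\le|X|$.

Let $K$ be partial. The earliest vertex of $R\cap K$ has a port as its parent. Reversing the numbering
of the blocks if necessary, assume that this port is $t_0$. Then $t_0\in R$ precedes all of $R\cap K$.
By the definition of $D_K$, some block $Q_i\not\subseteq R$ has $h+1-i\ge D_K$. Let $J_K$ be the union
of a longest run of consecutive non-busy blocks among $Q_i,\dots,Q_h$, possibly empty. At least
$D_K-\sigma_K$ such blocks lie in at most $\sigma_K+1$ runs, so
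\begin{equation}\label{eq:run}
|J_K|+1\ge(D_K+1)/(\sigma_K+1).
\end{equation}

Form $R'$ from $R$ by replacing $R\cap K$ with $K\setminus J_K$ in every partial corridor. We show, by
induction along the order, that each $y\in R\cap X$ is reachable from $r$ inside $R'$. Let $y\ne r$ have
parent $u$. If $u$ lies in $X$, or in a corridor contained in $R$, follow $\Tt$ from the last vertex of
$X$ before $y$. Otherwise $u$ lies in a busy block of a partial corridor $K$, so $u\notin J_K$. There
are two cases.
\begin{itemize}
\item If $J_K$ is empty or the block of $u$ comes before $J_K$, the lane from $t_0$ reaches $u$ inside
$R'$, and $t_0$ precedes $y$.
\item If the block of $u$ comes after $J_K$, it comes after $Q_i\not\subseteq R$. By (L1), the
$\Tt$-path to $u$ then arrives along the lane from $t_{h+1}$. This piece of the lane avoids $J_K$, and
$t_{h+1}$ precedes $y$.
\end{itemize}
This completes the induction.

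Let $M$ be the set of vertices reachable from $r$ inside $R'$. It is a content. For each partial
corridor with $J_K\ne\emptyset$ it contains $t_0$, and hence all blocks before $J_K$. So the nonempty
paths $J_K$ hang from $M$ and form a fan. The lemma follows from \eqref{eq:run} and
$\log(\sigma_K+1)\le\sigma_K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
\emph{The prior.} We use inverse-square weights, as in the integer codes of \citet{elias}. Put
$w(v)=(\delta(v)+1)^{-2}(\rho(v)+1)^{-2}$. Over one corridor these weights sum to at most
$2(\sum_{j\ge2}j^{-2})^2<1$. Define a measure $\nu_K$ on subsets of $K$ by placing mass $1$ on
$\emptyset$, mass $1$ on $K$, mass $w(x)$ on each $U(x,x)$, and mass $w(x)w(y)$ on each $U(x,y)$ with $x$
in an earlier block than $y$. Masses on the same set are added. The total is at most $4$. Under $\pi$,
each vertex of $X$ is included by a fair coin, each corridor follows the normalization of $\nu_K$, and
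all these choices are independent.

Let $R\in\Om$. If $K$ is not partial, then $\nu_K(R\cap K)\ge1$. If $K$ is partial, then by (L2)
\[
\nu_K(R\cap K)\ge(D_K+1)^{-4}\,(|K\setminus R|+1)^{-4}.
\]
Lemma~\ref{lem:local} with $M=R$ splits each such $K\setminus R$ into two paths of one fan. Since
$|P|+|P'|+1\le(|P|+1)(|P'|+1)$, we get $\sum_{K\ \mathrm{partial}}\log(|K\setminus R|+1)\le\Phi(G)$.
Together with Lemma~\ref{lem:move} and \eqref{eq:fan}, this gives
\[
-\log\pi(R)\le8\Phi(G)+5|X|+2k\le8\Phi(G)+495\ell\le8\Ldim(\Om)+503\ell .
\]

\emph{Computation.} Each learner gives a set $U\subseteq V$ the weight
$\pi(U)\prod_{v\in U}f_v\prod_{v\notin U}g_v$. Initially all $f_v=g_v=1$. A label $0$ at $v$ multiplies
$f_v$ by a discount factor, and a label $1$ does the same to $g_v$. The total weight factors over $X$
and the corridors. For a block $Q_i$ put
\[
F_i=\prod_{v\in Q_i}f_v,\qquad G_i=\prod_{v\in Q_i}g_v,\qquad
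H_i=\sum_{x\in Q_i}w(x)\prod_{v\in Q_i,\,v<x}f_v\prod_{v\in Q_i,\,v\ge x}g_v ,
\]
where the order is along the block. Before normalization, the factor of $K$ is
\[
\prod_iF_i+\prod_iG_i+
\left[\prod_{i=1}^h\begin{pmatrix}F_i&H_i&H_i\\0&G_i&H_i\\0&0&F_i\end{pmatrix}\right]_{1,3}.
\]
With prefix and suffix products this takes $O(|K|)$ operations. The weight of the sets containing a
queried vertex $v$ is the same sum with $g_v=0$. So a weighted vote costs $O(n)$ operations.

\emph{(i)} Use discount $0$. Each mistake of the majority vote at least halves the total weight, which
starts at $1$ and never falls below $\pi(R)$ for the target $R$. If the learner instead predicts the
posterior probability, its logarithmic loss telescopes to at most $-\log\pi(R)$.

\emph{(ii)} With discount $e^{-\eta}$ and a randomized vote, the regret against $R$ is at most
$\eta^{-1}\ln(1/\pi(R))+\eta T/8$. This is the exponential-weights inequality with a prior
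\citep[Chapter~2]{cbl}. Run one copy for each $\eta_j=\sqrt{2^j/T}$, $0\le j\le\lceil\log n\rceil$.
Since $1\le\Ldim(\Om)\le n$, some $j$ has $\Ldim(\Om)\le2^j<2\Ldim(\Om)$, and that copy has regret
$O(\sqrt{\Ldim(\Om)T})$. Combine the copies by exponential weights on their expected losses, with prior
proportional to $2^{-j}$ and rate $T^{-1/2}$. By the same inequality this adds
$O((j+1)\sqrt T)=O(\sqrt{\Ldim(\Om)T})$.
\end{proof}

\subsection{The bandwidth constant (Proposition~\ref{prop:band})}

\begin{proof}
Every set containing all multiples of $d$ in $\{0,\dots,n\}$ is a content. So the other atoms, at least
$(1-1/d)n$ of them, are shattered.

For the upper bound, let $t$ be the largest atom known to be positive, initially $0$. Repeat known
labels, and on a new atom $x$ predict $1$ if and only if $x\le(n+t)/2$. Each false negative more than
halves $n-t$, so there are at most $\log n+1$ of them. Let $t^*$ be the final value of $t$. The false
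positives are distinct atoms, all at most $(n+t^*)/2$. The target contains $t^*$, and so contains at
least $t^*/d$ of the atoms $1,\dots,t^*$. The number of false positives is therefore at most
$(1-1/d)t^*+(n-t^*)/2\le(1-1/d)n$.

For $d=2$, the constant $\rho_2$ is the golden ratio and $2\log\rho_2-1=0.388\ldots$.
\end{proof}

\subsection{Two body atoms (Theorem~\ref{thm:two})}

\begin{proof}
\emph{(i)} List the $n$ deducible atoms outside $\BK$ in an order of derivation, and choose for each a
clause that derives it from $\BK$ and earlier atoms. The first $t$ chosen clauses add exactly the first
$t$ atoms. So $\Om$ contains a chain of $n+1$ sets, and $\Ldim(\Om)\ge\lfloor\log(n+1)\rfloor$. The
Sauer--Shelah lemma gives $|\Om|\le(n+1)^{\VC(\Om)}$, and the bound follows.

\emph{(ii) Construction.} For each group $g\in[d]$ take \emph{optional} atoms $o_{g,i}$, $i\in[s]$, and
\emph{check} atoms $c_{g,i,j}$, $1\le j<i\le s$. Start a list with the background fact $z_0$, which
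counts as a check atom. Then, for the pairs $(g,i)$ in lexicographic order, append
$o_{g,i},c_{g,i,1},\dots,c_{g,i,i-1}$. Call the list $z_0,\dots,z_n$, so that $n=ds(s+1)/2$. Let $p(z)$ be
the last check atom before $z$. The clauses are
\[
o_{g,i}\leftarrow p(o_{g,i}),\qquad
c_{g,i,j}\leftarrow p(c_{g,i,j}),\,o_{g,i},\qquad
c_{g,i,j}\leftarrow p(c_{g,i,j}),\,o_{g,j}.
\]
For suitable fixed relations $\mathrm{step}$ and $\mathrm{gate}$, these are the groundings of
\[
\mathrm{on}(Y)\leftarrow\mathrm{on}(X),\mathrm{step}(X,Y),\qquad
\mathrm{on}(Z)\leftarrow\mathrm{on}(X),\mathrm{on}(Y),\mathrm{gate}(X,Y,Z).
\]

\emph{Many contents.} Omit one optional atom from each group and keep all other atoms. Each kept atom
other than $z_0$ has a clause whose body consists of earlier kept atoms, so the result is a content.
Hence $\CL\ge d\log s$.

\emph{Small dimensions.} Let $R$ be a content with last atom $z_t$. Every check atom before $z_t$ lies in
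$R$. If $o_{g,j}$ and $o_{g,i}$ are both missing from $R$, with $j<i$, then so is $c_{g,i,j}$. In that case
$z_t$ precedes every optional atom after $o_{g,i}$. So if we disregard the last optional atom before
$z_t$, each group has at most one missing atom before $z_t$. Thus $R$ is the prefix $\{z_0,\dots,z_t\}$
with at most $d+1$ atoms removed.

On a shattered set, some content contains only the last atom. Hence $\VC(\Om)\le d+2$. Weighted
majority over $N$ experts, the best of which errs $b$ times, makes at most $(\log N+b)/\log(4/3)$
mistakes \citep{lw}. Apply it to the $n+1$ prefixes, answering repeated queries from memory. Then
$b\le d+1$, so $\Ldim(\Om)=O(\log n+d)=O(\log s)$. The chain in (i) gives $\Ldim(\Om)=\Omega(\log s)$.
Finally, (i) gives both $\CL=O(d\log s)$ and $\VC(\Om)=\Omega(d)$.

\emph{(iii)} Let $L$ consist of facts $z_1,\dots,z_n$, with $n\ge2$, and let $\BK$ contain
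$z_c\leftarrow z_a,z_b$ for all $a\ne b$ and all $c$. The contents are the empty set, the singletons and
the full set, so $\CL=\log(n+2)$. Predict $0$ on new atoms until two positive atoms have been seen, and
$1$ afterwards. This makes at most two mistakes.
\end{proof}

\subsection{The compression rate (Theorem~\ref{thm:rate})}\label{app:rate}

\begin{proof}
Put $\theta=1-q^2$. Let $\Gamma$ be a largest strong component of $F$. We use two results of
\citet{karp}. First, $|\Gamma|/m\to\zeta^2$ in probability. Second, with high probability the number of
vertices reachable from a fixed vertex is either $O(\log m)$ or $(\zeta+o(1))m$.

Let $I$ be the set of vertices that reach $\Gamma$, and $O$ the set reached from $\Gamma$. If
$|\Gamma|=1$, set $I=O=\emptyset$ instead. With high probability, only $o(m)$ vertices violate Karp's
second statement, while each of the linearly many vertices of $\Gamma$ reaches exactly $O$. So
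$|O|/m\to\zeta$ in probability. Reversing the arcs gives $|I|/m\to\zeta$.

\emph{Step 1 (local approximation).} Let $I_j$ be the set of vertices that reach more than $j$ vertices,
and $O_j$ the set reached from more than $j$ vertices, each vertex counting itself. Let $\tau,\tau'$ be
the total sizes of independent Poisson$(c)$ Galton--Watson trees. Breadth-first exploration gives
$\E|I_j|/m\to\zeta_j:=\Pr[\tau>j]$, and $\zeta_j\downarrow\zeta$. With high probability $I\subseteq I_j$,
so $\E|I\triangle I_j|/m\to\zeta_j-\zeta$. The same holds for $O$. Degrees have bounded second moments.
By Cauchy--Schwarz, replacing $I\times O$ by $I_j\times O_j$ therefore changes the expected number of
arcs in it by $O(m\sqrt{\zeta_j-\zeta})+o(m)$.

Condition on $(1,2)\in F$. Explore forward from $1$ and backward from $2$, stopping each exploration
when it has $j+1$ vertices. Apart from the arc $(1,2)$, the two explorations meet each other, or find
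an arc between vertices already discovered, with probability $O_j(1/m)$. Each converges to two
Galton--Watson trees joined by that arc, and the four trees are independent. Hence
\[
\Pr[\,1\in I_j,\ 2\in O_j\mid(1,2)\in F\,]\ \longrightarrow\ \Pr[\tau+\tau'>j]^2 ,
\]
and the right side decreases to $\theta^2$ as $j\to\infty$. So $F'=F\setminus(I\times O)$ satisfies
$\E|F'|=(c(1-\theta^2)+o(1))m$.

\emph{Step 2 (arcs that can be recovered).} Let $E_R$ be the set of pairs $(x,y)\in R$, $x\ne y$, for
which no $z\notin\{x,y\}$ has $(x,z),(z,y)\in R$. This set is a function of $R$ and is contained in $F$.
Condition again on $(1,2)\in F$. Outside an event of probability $o(1)$, if $1\notin I_j$ then the
vertices reached from $1$ induce an out-tree, and so $(1,2)\in E_R$. The same holds if $2\notin O_j$.
Letting $m\to\infty$ and then $j\to\infty$ gives $\E|F\setminus E_R|\le(c\theta^2+o(1))m$.

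\emph{Step 3 (entropy).} By subadditivity and concavity, a random subset of $[m]^2$ with expected size
at most $(a+o(1))m$ has entropy at most $(a+o(1))m\log m$. Also $H(F)=(c+o(1))m\log m$.

A path that uses an arc of $I\times O$ starts in $I$ and ends in $O$, and $I\times O\subseteq R$. Hence
$R=(I\times O)\cup\TC(F')$, and
\[
H(R)\le2m+H(F')\le(c(1-\theta^2)+o(1))\,m\log m .
\]
In the other direction, $F$ is determined by $R$ and $F\setminus E_R$. So
\[
H(R)\ge H(F)-H(F\setminus E_R)\ge(c(1-\theta^2)-o(1))\,m\log m .
\]
Dividing by $H(F)$ completes the proof.
\end{proof}

\end{document}
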